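# Near-Optimal Bit and Oracle Complexity Bounds for Distributed Strongly-Convex-Strongly-Concave Finite-Sum Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much information $M\ge2$ parties must reveal to find the saddle point of the average of their functions on $\mathbb R^d\times\mathbb R^d$. The average is $\mu$-strongly-convex-$\mu$-strongly-concave and $L$-smooth, and the functions are $\bar L$-mean-squared smooth. Let $K=\min\{L,\bar L/\sqrt M\}/\mu$. Suppose that $K$ and $d$ exceed a universal constant and that $\epsilon\le\min\{K,d\}^{-16}$. We prove that every interactive randomized protocol with mean-squared error $\epsilon$ communicates

$$\Omega\big(Md\,\min\{d,\ K\log(1/\epsilon)\}\big)$$

bits in the worst case, even with unlimited local computation and convex-concave quadratic inputs. The same argument shows that every randomized first-order algorithm needs $\Omega(M\min\{d,K\log(1/\epsilon)\})$ exact oracle calls. Both bounds are attained up to logarithmic factors, the first in the broadcast model. When $\bar L\le\sqrt ML$ and the dimension is large enough, the bit complexity is $\Theta(d\sqrt M(\bar L/\mu)\log(1/\epsilon))$. In that regime, the factor $\sqrt M$ of variance reduction cannot be removed from the bit count by compression, local solvers, or stronger oracles.

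## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d} f(x,y):=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n f_{i,j}(x,y),\tag{1}$$

in which node $i$ stores $f_{i,1},\dots,f_{i,n}$ and $f$ is $\mu$-strongly-convex-$\mu$-strongly-concave.

Building on variance-reduced methods [1, 17], Chen, Wei, Ye, and Luo [9] solved (1) with

$$\mathcal O\big((mn+\min\{mnL,\sqrt{mn}\bar L\}/\mu)\log(1/\epsilon)\big)$$

local incremental first-order oracle (LIFO) calls. They also showed that methods whose iterates stay in the span of past gradients cannot do much better. Sampling nodes instead of components gives an analogous factor $\sqrt m$ in the number of transmitted vectors [27].

These results leave open whether the square root reflects the difficulty of the problem or a weakness of gradients as messages. In the LIFO hard instance of [9], each component acts on its own block of coordinates. Its gradients can therefore be compressed by a factor $mn$. Moreover, the dimension of that instance is of the order of the total number of oracle calls. It says nothing about data sets with many more samples than features.

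We determine the complexity without any restriction on what a message contains. Let $M$ be the number of parties, which may be the nodes or the components, and let $K=\min\{L,\bar L/\sqrt M\}/\mu$. For $\min\{K,d\}$ above a universal constant and $\epsilon\le\min\{K,d\}^{-16}$, we prove the following.

- **Bits.** On average over the parties, each must send $\Omega(d\min\{d,K\log(1/\epsilon)\})$ bits in the worst case (Theorem 4.1). In particular, $\Omega(Md^2)$ bits are needed once $K\log(1/\epsilon)\ge d$. This is the order of the total number of matrix entries in the input.
- **Oracle calls.** Every randomized algorithm needs $\Omega(M\min\{d,K\log(1/\epsilon)\})$ exact LIFO calls. The bound of [9] thus holds already in dimension $K\log(1/\epsilon)$, which is smaller by a factor $M$ and is the smallest possible up to a logarithm.
- **Tightness.** Both bounds are attained up to logarithmic factors for general nonlinear inputs, and up to constants in the regimes of Corollary 4.3. The upper bounds on bits use a broadcast channel.

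The proof has two ingredients. The first is a moment inequality for polynomials built from minors of a Gaussian matrix, which is much stronger than hypercontractivity at high degree. The second is an entropy power inequality. It shows that the information revealed about a sum is essentially at most the *average* of the information revealed about the summands.

## 2 Preliminaries

We first fix the assumptions and the computational models, and then discuss earlier results.

### 2.1 Problem Setup

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the spectral norm. Put $z=(x,y)$ and $g_{i,j}=(\nabla_xf_{i,j},-\nabla_yf_{i,j})$. Let $g$ be the average of these operators and let $z^*$ be the saddle point. Throughout, $0<\mu\le L\le\bar L$.

**Assumption 2.1.** The function $f$ is $\mu$-strongly-convex-$\mu$-strongly-concave. Hence $\langle g(z)-g(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$.

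**Assumption 2.2** (global smoothness)**.** $\|g(z)-g(z')\|\le L\|z-z'\|$ for all $z,z'$.

**Assumption 2.3** (mean-squared smoothness)**.** $\frac1{mn}\sum_{i,j}\|g_{i,j}(z)-g_{i,j}(z')\|^2\le\bar L^2\|z-z'\|^2$ for all $z,z'$.

Counting bits also requires a scale.

**Assumption 2.4** (normalization)**.** $\|z^*\|\le1$ and $\frac1{mn}\sum_{i,j}\|g_{i,j}(0)\|^2\le\bar L^2$.

A *party* is either a node, which holds the average of its components, or a single component. Thus $M=m$ or $M=mn$. We relabel the functions of the parties as $f_1,\dots,f_M$ and their operators as $g_1,\dots,g_M$. By Jensen's inequality, they satisfy the mean-squared bounds above. We set

$$K:=\frac{\min\{L,\bar L/\sqrt M\}}{\mu},\qquad \Lambda:=\log\frac{M\bar L}{\mu\epsilon}.$$

**Definition 2.5.** In a *protocol*, party $i$ knows all of $f_i$. At each step, the transcript and the shared random coins select a party. That party broadcasts one bit, which is any measurable function of its input, the transcript, and the coins. The output depends on the transcript and the coins. The cost is the number of bits.

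A network algorithm whose schedule is determined by earlier messages and shared coins is a protocol. Our lower bound therefore applies to such algorithms on every topology.

**Definition 2.6.** An *oracle algorithm* makes adaptive randomized *scalar queries*. Each returns the exact value, or one exact directional derivative, of a chosen $f_i$ at a chosen point. The queries and the output are otherwise unrestricted. The cost is the number of scalar queries. For $M=mn$, a LIFO call amounts to at most $2d+1$ scalar queries.

A method is *$\epsilon$-accurate* on a class if $\mathbb E\|\hat z-z^*\|^2\le\epsilon$ for each instance in the class. All costs are worst-case budgets.

### 2.2 Related Work

For finite sums, the square-root lower bound under mean-squared smoothness was proved for restricted algorithm classes in [9, 15]; see also [17, 27]. For individually smooth components, the bound of Han et al. [15] has order $(M+L/\mu)\log(1/\epsilon)$. Recent work studies finite-sum monotone inclusions [26], and proves bounds under individual smoothness for nonconvex problems against arbitrary randomized queries [21, 25]. These results concern specified oracles, with the dimension left free.

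For a single matrix, Braverman et al. [7] obtained matrix–vector lower bounds from Wishart matrices. Dereziński et al. [11] proved that $\Omega(\kappa\log(1/\epsilon))$ products are needed to solve a linear system of condition number $\kappa$, using dimension above $\kappa^6$. Childs [10] used a dual witness on Gaussian matrices for quantum matrix–vector lower bounds, including one for the determinant.

The study of bits in distributed optimization goes back to Tsitsiklis and Luo [23]. Korhonen and Alistarh [16] proved a bound of order $Md$ times a logarithm of the accuracy. Linear systems and regression are treated in [12, 18, 24]. In particular, Li et al. [18] proved an $\Omega(Md^2)$ bound for regression with additively shared data and a coordinator. These lower bounds do not capture a polynomial dependence on the condition number. Compressed methods for variational inequalities appear in [5].

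**Table 1.** Lower bounds for $L=\bar L$ and $\kappa=L/\mu$. The last two rows require the hypotheses of Theorem 4.1.

| Result | Methods | Dimension | Lower bound |
|---|---|---|---|
| Chen et al. [9] | linear span | $\sqrt M\kappa\log\frac1\epsilon$ | $\sqrt M\kappa\log\frac1\epsilon$ calls |
| Dereziński et al. [11] | matrix–vector, $M=1$ | above $\kappa^6$ | $\kappa\log\frac1\epsilon$ calls |
| Theorem 4.1 | all oracle algorithms | $d$ | $\min\{Md,\ \sqrt M\kappa\log\frac1\epsilon\}$ calls |
| Theorem 4.1 | all protocols | $d$ | $\min\{Md^2,\ d\sqrt M\kappa\log\frac1\epsilon\}$ bits |

## 3 Algorithm and Complexity Analysis

This section gives the upper bounds against which the main theorem is measured.

### 3.1 Algorithm Design

We combine the variance-reduced extragradient method of Alacaoglu and Malitsky [1] with compression of differences [19] and random rounding [2].

Fix $\tau>0$. For $v\in\mathbb R^{2d}$, let $s$ be the smallest number $2^j\tau$, with $j\ge0$ an integer, that is at least $\|v\|$. Round each coordinate of $v$ without bias to an adjacent multiple of $s/(8\sqrt d)$, and call the result $Q(v)$. Then

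$$\mathbb E\,Q(v)=v,\qquad \|Q(v)-v\|^2\le(\|v\|^2+\tau^2)/8.\tag{2}$$

Given $j$, the vector $Q(v)$ is described by an integer vector of norm at most $10\sqrt d$, and hence by $\mathcal O(d)$ bits. Below, $\Pi$ is the projection onto the unit ball and $\bar h$ is the average of the $h_i$.

---
**Algorithm 1** Quantized variance-reduced extragradient

1. Set $p=1/M$, $\eta=1/(\sqrt{18M}\bar L)$, and $z=w=h_1=\dots=h_M=0$.
2. Repeat $T$ times:
   - Set $\bar z=(1-p)z+pw$ and $u=\Pi(\bar z-\eta\bar h)$.
   - A uniformly random party $i$ broadcasts $\delta=Q(g_i(u)-h_i)$.
   - Set $z\leftarrow\Pi(\bar z-\eta(\bar h+\delta))$.
   - With probability $p$, *refresh*: set $w\leftarrow z$, and let every party $i$ broadcast $Q(g_i(w)-h_i)$, which is added to $h_i$.
3. Output $w$.
---

### 3.2 Complexity Analysis

Define

$$V=\frac1M\sum_{i=1}^M\|g_i(w)-h_i\|^2,\qquad \Phi=(1-p)\|z-z^*\|^2+\|w-z^*\|^2+V/\bar L^2.$$

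A superscript $+$ denotes the value after one iteration.

**Lemma 3.1.** *Under Assumptions 2.1–2.4 with $M\ge2$ and $\bar L\ge\sqrt M\mu$, conditionally on the current state,*

$$\mathbb E\,\Phi^+\le\Big(1-\frac{\mu}{9\sqrt M\bar L}\Big)\Phi+\frac{\tau^2}{M\bar L^2}.$$

**Theorem 3.2.** *Under Assumptions 2.1–2.4, let $M\ge2$, $K\ge2$, and $\epsilon\le1/2$.*

*(a) If $\bar L\le\sqrt ML$, there is an $\epsilon$-accurate protocol with $\mathcal O((d+\log\Lambda)MK\log(1/\epsilon))$ bits.*

*(b) In general, let $E=\min\{d\Lambda,K\log(1/\epsilon)\}$. There are an $\epsilon$-accurate algorithm with $\mathcal O(ME)$ gradient calls and an $\epsilon$-accurate protocol with $\mathcal O(Md\Lambda E)$ bits.*

The proofs are in Appendix B.

## 4 The Lower Complexity Bounds

The hard instances have convex-concave quadratic components of the form

$$f_i(x,y)=\frac\mu2\|x\|^2+y^\top C_ix-\frac\mu2\|y\|^2+a_i^\top x+b_i^\top y.\tag{3}$$

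When the parties are nodes, we take $f_{i,j}=f_i$ for all $j$.

**Theorem 4.1.** *There are universal constants $c,C>0$ with the following property. Let $M\ge2$, $\min\{K,d\}\ge C$, and $0<\epsilon\le\min\{K,d\}^{-16}$. Consider a protocol or an oracle algorithm that is $\epsilon$-accurate on the instances (3) satisfying Assumptions 2.1–2.4. Its cost is at least*

$$c\,Md\,\min\{d,\ K\log(1/\epsilon)\}.$$

*If $d\ge\log M$, this remains true on the subclass in which every $f_i$ is $\bar L$-smooth.*

Taking $M=m$ and $M=mn$ gives the following statements.

**Corollary 4.2.** *Assume the hypotheses of Theorem 4.1 for the relevant $M$.*

*(a) The nodes must communicate*

$$\Omega\Big(\min\Big\{md^2,\ d\,\frac{\min\{mL,\sqrt m\bar L\}}{\mu}\log\frac1\epsilon\Big\}\Big)\ \text{ bits.}$$

*(b) Every randomized algorithm needs $\Omega(N_*)$ LIFO calls, where*

$$N_*=\min\Big\{mnd,\ \frac{\min\{mnL,\sqrt{mn}\bar L\}}{\mu}\log\frac1\epsilon\Big\}.$$

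*An algorithm using only exact function values needs $\Omega(dN_*)$ evaluations.*

*(c) Any oracle that returns $b$ bits about one component per call must be called $\Omega(dN_*/b)$ times. This includes finite-precision proximal and higher-order oracles.*

Comparison with Theorem 3.2 shows that the bounds are tight.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1, the LIFO bound is tight within a factor $\mathcal O(\Lambda)$ and the bit bound within $\mathcal O(\Lambda^2)$. The LIFO bound is tight within a constant if $d\ge K\log(1/\epsilon)$. If in addition $d\ge\log\Lambda$ and $\bar L\le\sqrt ML$, the bit complexity is $\Theta(d\sqrt M(\bar L/\mu)\log(1/\epsilon))$.*

*Remark 4.4.* Least squares with rows divided among $m$ nodes can be solved to high accuracy with $md+d^2$ bits, up to factors of the word length and logarithms [12, Theorem 1.8]. Convex-concave quadratics admit no such saving. They need $\Omega(md^2)$ bits already for $L/\mu=d$, $\bar L=\sqrt mL$, and $\epsilon=d^{-16}$.

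We now state the steps of the proof. We construct one polynomial that is correlated with the saddle point but almost uncorrelated with the output of every cheap method.

Let $D=d^2$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d\times d}$, with density $\varphi$, and write $\|P\|_q$ for the $L^q(\gamma)$ norm. Let $\mathcal P$ be the real span of all products of two minors of a $d\times d$ matrix, where the constant $1$ counts as a minor.

**Lemma 4.5.** *For $P\in\mathcal P$ and $q\ge2$, we have $\|P\|_q\le e^{10\sqrt{qd}}\|P\|_2$.*

For general polynomials of degree $2d$, hypercontractivity gives the factor $(q-1)^d$. We will need $q$ proportional to $d$, where that factor is too large.

Let $\Psi$ be the component of $\det(X)^2$ of Hermite degree $2d$, normalized so that $\|\Psi\|_2=1$.

**Lemma 4.6.** *Let $\nu_1,\nu_2$ be nonnegative measures of mass at most one, with $\nu_1,\nu_2\le e^{\delta D}\gamma$ and $\delta^{2/3}d\ge2$. Then*

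$$\Big|\iint\Psi\Big(\frac{X+Y}{\sqrt2}\Big)\,d\nu_1(X)\,d\nu_2(Y)\Big|\le2^{-d}\exp\big(40\sqrt d+22\delta^{1/3}d\big).$$

Put $J=\lfloor M/2\rfloor$. Let $B_1,\dots,B_{2J}$ be independent with law $\gamma$, and let $B_M=0$ if $M$ is odd. Set $B=(2J)^{-1/2}\sum_iB_i$. For a parameter $1\le k\le d$, define

$$f_i(x,y)=\mu\Big(\frac12\|x\|^2-x_1+\frac{kM}{\sqrt{2Jd}}\,y^\top B_ix-\frac12\|y\|^2\Big).\tag{4}$$

The first coordinate of the saddle point is

$$x_1^*=t\,\big[(tI+B^\top B)^{-1}\big]_{11}\in[0,1],\qquad t=d/k^2.$$

**Lemma 4.7.** *There are universal $c_1,d_0>0$ such that the following holds for $d\ge d_0$ and $M\ge2$. If a protocol or oracle algorithm of cost at most $c_1Md^2$ outputs $\hat a\in[0,1]$ on (4), then $|\mathbb E[\hat a\,\Psi(B)]|\le e^{-d/4}$.*

**Lemma 4.8.** *For $d\ge64$ and $1\le k\le d$, we have $|\mathbb E[x_1^*\Psi(B)]|\ge2d^{-6}e^{-2d/k}$.*

By the Cauchy–Schwarz inequality, for $16\le k\le d$ and $d$ sufficiently large, every method in Lemma 4.7 satisfies

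$$\mathbb E(\hat a-x_1^*)^2\ge d^{-12}e^{-4d/k}.\tag{5}$$

Theorem 4.1 follows by restarting a given method until its error falls below (5). The details are in Appendix C.

## 5 Conclusion

We determined the bit complexity and the dimension-dependent oracle complexity of (1) up to logarithmic factors, for large $K$ and $d$ and polynomially small $\epsilon$. In the regime of Corollary 4.3, quantized variance reduction is optimal up to a constant among all broadcast protocols.

The constants in our lower bounds are very poor, and we did not optimize them. Constant accuracy and the regime $K=\mathcal O(1)$ are not covered. We also do not address whether the network-dependent round bound of [9] holds for all protocols with short messages.

## Appendix

Appendix A collects tools. Appendices B and C prove the results of Sections 3 and 4.

## A Some Basic Results

### A.1 Polynomials Spanned by Minors

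Let $\mathrm{He}_\alpha$ be the monic Hermite polynomials. For smooth $F$ with polynomially bounded derivatives, Gaussian integration by parts gives $\mathbb E[F\,\mathrm{He}_\alpha]=\mathbb E[\partial^\alpha F]$.

The Fischer norm of $p=\sum_\alpha c_\alpha X^\alpha$ is defined by

$$\|p\|_{\mathcal F}^2=\sum_\alpha\alpha!\,c_\alpha^2=\mathbb E|p(Z)|^2,$$

where $Z$ has independent standard complex Gaussian entries. The map $e^{-\Delta/2}$ sends $X^\alpha$ to $\mathrm{He}_\alpha$. It is an isometry from this norm to $L^2(\gamma)$.

Each product of two minors is homogeneous in every row and every column, of degree at most two. A partial derivative of a minor is zero or a signed minor. Consequently, $\mathcal P$ is closed under taking homogeneous parts, differentiation, translation, and $e^{\pm\Delta/2}$. It therefore contains the Hermite components of its elements. By the Cauchy–Binet formula, it is also closed under substitutions $X\mapsto UXV$.

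**Lemma A.1.** *If $p\in\mathcal P$ is homogeneous of degree $j$, then for every real matrix $A$,*

$$|p(A)|\le\frac{(7\|A\|)^j}{j!}\|p\|_{\mathcal F}.$$

*Proof.* The Fischer norm is orthogonally invariant, so we may assume that $A=\operatorname{diag}(\sigma)$. For $\alpha\in\{0,1,2\}^d$ with $|\alpha|=j$, let $p_\alpha$ collect the terms of $p$ that have degree $\alpha_l$ in both row $l$ and column $l$, for every $l$. Let $s\le j$ be the size of the support of $\alpha$. Then $p_\alpha$ is a combination of products of two minors of the corresponding $s\times s$ principal submatrix. Moreover,

$$p(A)=\sum_\alpha p_\alpha(I_s)\,\sigma^\alpha,\qquad\sum_\alpha\|p_\alpha\|_{\mathcal F}^2\le\|p\|_{\mathcal F}^2.$$

An $s\times s$ matrix has at most $4^s$ minors. Their pairwise products span a complex space of functions on the unitary group that is invariant under left translation and has dimension at most $16^s$. For a Haar-orthonormal basis $(\phi_l)$ of this space, invariance makes $\sum_l|\phi_l|^2$ constant, and hence equal to the dimension. Thus, for a Haar unitary $U$,

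$$p_\alpha(I_s)^2\le16^s\,\mathbb E|p_\alpha(U)|^2.$$

Write an $s\times s$ complex Gaussian matrix as $Z=UR$, with $R$ upper triangular with positive diagonal. The matrix $U$ is Haar, and $U$ and the entries of $R$ are independent. The entries above the diagonal are complex Gaussian, and $R_{ll}^2\sim\mathrm{Gamma}(s-l+1,1)$.

Averaging the holomorphic polynomial $p_\alpha(UR)$ over the entries above the diagonal gives $p_\alpha(U)\prod_lR_{ll}^{\alpha_l}$. Exactly $j-s$ of the exponents equal two. By Jensen's inequality,

$$\|p_\alpha\|_{\mathcal F}^2\ge\mathbb E|p_\alpha(U)|^2\prod_{l=1}^s(s-l+1)^{\alpha_l}\ge s!\,(j-s)!\;\mathbb E|p_\alpha(U)|^2.$$

Since $s!(j-s)!\ge j!/2^j$, we obtain $p_\alpha(I_s)^2\le32^j\|p_\alpha\|_{\mathcal F}^2/j!$.

Finally, $\alpha!\le2^{j/2}$, so the multinomial theorem gives $\sum_\alpha\sigma^{2\alpha}\le2^{j/2}\|A\|^{2j}/j!$. The claim follows from the Cauchy–Schwarz inequality and $32\sqrt2<49$. ∎

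### A.2 Useful Lemmas

We use three published facts.

1. *Transportation* [22]. A probability measure $\nu$ admits a coupling $X\sim\gamma$, $Y\sim\nu$ with $\mathbb E\|X-Y\|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.
2. *Concentration* [4, 13]. A $1$-Lipschitz function of a standard Gaussian vector has variance at most one. It exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. Also, $\mathbb E\|B\|_{\rm op}\le2\sqrt d$.
3. *Sharp Young inequality* [3]. Let $p,r>1$ satisfy $J(1-1/p)=1-1/r$. The ratio $\|\rho_1*\dots*\rho_J\|_{L^r}/\prod_i\|\rho_i\|_{L^p}$ of Lebesgue norms on $\mathbb R^D$ is maximized by $\rho_1=\dots=\rho_J=\varphi$.

The next lemma is a form of the Rényi entropy power inequality of Bobkov and Chistyakov [6]. The idea of applying an entropy power inequality conditionally on messages comes from multiterminal source coding [20].

**Lemma A.2.** *Let $X_1,\dots,X_J\in\mathbb R^D$ be independent with bounded densities $\rho_i$. Let $\rho$ be the density of $J^{-1/2}\sum_iX_i$. For $r=1+\theta\in(1,2]$,*

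$$\int\rho^r\le e^{\theta^2D/4}\prod_{i=1}^J\Big(\int\rho_i^r\Big)^{1/J}.$$

*Proof.* The Rényi entropy $\mathsf h_p(\rho)=\frac1{1-p}\log\int\rho^p$ is nonincreasing in $p$. Take $p\in(1,r]$ as in Young's inequality. After rescaling and taking logarithms, that inequality reads

$$\mathsf h_r(\rho)-\mathsf h_r(\varphi)\ge\frac1J\sum_i\big(\mathsf h_p(\rho_i)-\mathsf h_p(\varphi)\big).$$

We have $\mathsf h_p(\rho_i)\ge\mathsf h_r(\rho_i)$ and

$$\mathsf h_p(\varphi)-\mathsf h_r(\varphi)=\frac D2\Big(\frac{\log p}{p-1}-\frac{\log r}{r-1}\Big)\le\frac{\theta D}4.$$

Hence $\mathsf h_r(\rho)\ge\frac1J\sum_i\mathsf h_r(\rho_i)-\theta D/4$. Multiply by $-\theta$ and exponentiate. ∎

## B The Proofs for Section 3

### B.1 The Proof of Lemma 3.1

Adding the optimality conditions of the two projections gives

$$\|z^+-z^*\|^2\le\|\bar z-z^*\|^2-\|\bar z-u\|^2-\|z^+-u\|^2-2\eta\langle\bar h+\delta,u-z^*\rangle+2\eta\langle\delta,u-z^+\rangle.$$

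The last term is at most $2\eta^2\|\delta\|^2+\frac12\|z^+-u\|^2$. The difference of the first two terms is affine in $\bar z$, so it splits between $z$ and $w$ with weights $1-p$ and $p$. By (2),

$$\mathbb E[\bar h+\delta]=g(u),\qquad\mathbb E\|\delta\|^2\le\tfrac94\big(\bar L^2\|u-w\|^2+V\big)+\tau^2/8.$$

When a refresh occurs, (2) also gives

$$V^+\le\tfrac14V+\tfrac14\bar L^2\|z^+-w\|^2+\tau^2/8.\tag{6}$$

Otherwise $V^+=V$. Furthermore,

$$\mathbb E\big[(1-p)\|z^+-z^*\|^2+\|w^+-z^*\|^2\big]=\mathbb E\|z^+-z^*\|^2+(1-p)\|w-z^*\|^2.$$

Combine these relations with strong monotonicity, $\eta^2\bar L^2=p/18$, $p\le1/2$, and $\|z^+-w\|^2\le2\|z^+-u\|^2+2\|u-w\|^2$. The result is

$$\mathbb E\Phi^+\le\Phi-\frac12\|z-u\|^2-\frac p4\|w-u\|^2-2\eta\mu\|u-z^*\|^2-\frac{pV}{2\bar L^2}+\frac{p\tau^2}{\bar L^2}.$$

On the other hand,

$$\Phi\le2\|z-u\|^2+2\|w-u\|^2+4\|u-z^*\|^2+V/\bar L^2.$$

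The subtracted terms therefore total at least $\min\{p/8,\eta\mu/2\}\Phi\ge\mu\Phi/(9\sqrt M\bar L)$. ∎

### B.2 The Proof of Theorem 3.2

**Case I: $\bar L\le\sqrt ML$.** Take $T=\lceil9MK\log(24/\epsilon)\rceil$ and $\tau^2=\epsilon\bar L^2/(27K)$. Initially $\Phi\le3$, so Lemma 3.1 bounds the final mean-squared error by $\epsilon/8+\epsilon/3$.

If the number of refreshes would exceed $2T/M$, stop and output zero. By Chernoff's bound, this has probability at most $e^{-T/(3M)}\le\epsilon/24$. The resulting method is $\epsilon$-accurate and uses at most $3T$ gradient calls and messages.

By (6), we always have $V\le2\bar L^2$. Each quantized vector thus has norm at most $\sqrt{12M}\bar L$, so its exponent $j$ takes $\mathcal O(\log\Lambda)$ bits. This proves (a).

**Case II: $\bar L>\sqrt ML$.** On the ball of radius two, $\|g_i\|\le3\sqrt M\bar L$. By random rounding, an unbiased evaluation of $g$ with error $\bar Le^{-\mathcal O(\Lambda)}$ costs $M$ gradient calls or $\mathcal O(Md\Lambda)$ bits.

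Run Case I with two fictitious parties that both hold $g$, with $L$ in place of $\bar L$. Evaluations with error at most $\tau/3$ satisfy (2), which is all that Lemma 3.1 requires of $Q$. The number of evaluations is $\mathcal O(K\log(1/\epsilon))$.

**Low dimension.** It remains to solve the problem with $\mathcal O(d\Lambda)$ such evaluations. Start with the ball of radius two. At the centroid $z$ of the current convex set, obtain $\tilde g$ with

$$\|\tilde g-g(z)\|\le\xi:=\mu^2\sqrt\epsilon/(8L).$$

If $\|\tilde g\|\le\mu\sqrt\epsilon/2$, then $\|z-z^*\|^2\le\epsilon$ and we stop. Otherwise $\|z-z^*\|\ge2\xi/\mu$, which implies

$$\langle\tilde g,z-z^*\rangle\ge\frac\mu2\|z-z^*\|^2,\qquad\|\tilde g\|\le2L\|z-z^*\|.$$

Intersect the current set with the halfspace $\{z':\langle\tilde g,z-z'\rangle\ge0\}$. This keeps the ball of radius $\xi/(2L)$ around $z^*$. A cut through the centroid leaves at most a fraction $1-1/e$ of the volume [14]. The procedure therefore stops within $\mathcal O(d\Lambda)$ steps, which proves (b). ∎

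## C The Proofs for Section 4

### C.1 The Proof of Lemma 4.5

Assume $P\ne0$. Let $p_j^X\in\mathcal P$ be the homogeneous part of degree $j$ of $A\mapsto P(X+A)$. For $\lambda>0$, put

$$\Gamma(X)^2=\sum_j\lambda^{2j}\|p_j^X\|_{\mathcal F}^2=\sum_\beta\frac{\lambda^{2|\beta|}}{\beta!}\big(\partial^\beta P(X)\big)^2.$$

Write $P=\sum_\alpha c_\alpha\mathrm{He}_\alpha$, where $|\alpha|\le2d$. Since $\partial^\beta\mathrm{He}_\alpha=\frac{\alpha!}{(\alpha-\beta)!}\mathrm{He}_{\alpha-\beta}$, orthogonality gives

$$\mathbb E\,\Gamma(X)^2=\sum_\alpha\alpha!\,c_\alpha^2(1+\lambda^2)^{|\alpha|}\le e^{2d\lambda^2}\|P\|_2^2.$$

By Lemma A.1, for all $X$ and $A$,

$$|P(X+A)|\le\sum_j\frac{(7\|A\|/\lambda)^j}{j!}\,\lambda^j\|p_j^X\|_{\mathcal F}\le e^{7\|A\|/\lambda}\,\Gamma(X).$$

Let $d\nu=|P|^q\,d\gamma/\|P\|_q^q$ and $u=\mathrm{KL}(\nu\|\gamma)$. Couple $X\sim\gamma$ and $Y\sim\nu$ by the transportation inequality. Then

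$$\begin{aligned}\log\|P\|_q&=\mathbb E\log|P(Y)|-\frac uq\\&\le\mathbb E\log\Gamma(X)+\frac{7\sqrt{2u}}\lambda-\frac uq\\&\le\log\|P\|_2+d\lambda^2+\frac{49q}{2\lambda^2}.\end{aligned}$$

For the best $\lambda$, the last two terms sum to $7\sqrt{2qd}\le10\sqrt{qd}$. ∎

### C.2 The Proof of Lemma 4.6

Take $q=\delta^{2/3}d$. For $P\in\mathcal P$ and $l\in\{1,2\}$, Hölder's inequality and Lemma 4.5 give

$$\Big|\int P\,d\nu_l\Big|\le e^{\delta D/q}\|P\|_q\le e^{11\delta^{1/3}d}\|P\|_2.$$

Hence there is $P_l\in\mathcal P$ with $\|P_l\|_2\le e^{11\delta^{1/3}d}$ such that $\int P\,d\nu_l=\int PP_l\,d\gamma$ for all $P\in\mathcal P$.

The function $\Psi((X+Y)/\sqrt2)$ lies in $\mathcal P$ in each variable separately. The double integral therefore equals $\mathbb E[\Psi((X+Y)/\sqrt2)P_1(X)P_2(Y)]$ for independent $X,Y\sim\gamma$. Integration by parts shows that

$$\mathbb E\Big[\Psi\Big(\frac{X+Y}{\sqrt2}\Big)\mathrm{He}_\alpha(X)\mathrm{He}_\beta(Y)\Big]=2^{-(|\alpha|+|\beta|)/2}\int\Psi\,\mathrm{He}_{\alpha+\beta}\,d\gamma.$$

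This vanishes unless $|\alpha|+|\beta|=2d$. In that case we may replace $\mathrm{He}_{\alpha+\beta}$ by $\mathrm{He}_\alpha\mathrm{He}_\beta$, because their difference has degree below $2d$.

Let $P_{l,j}\in\mathcal P$ be the Hermite component of $P_l$ of degree $j$. The double integral equals

$$2^{-d}\sum_{j=0}^{2d}\int\Psi\,P_{1,j}\,P_{2,2d-j}\,d\gamma.$$

By Hölder's inequality, Lemma 4.5 with $q=4$, and the Cauchy–Schwarz inequality, its absolute value is at most

$$2^{-d}\sum_j\|P_{1,j}\|_4\|P_{2,2d-j}\|_4\le2^{-d}e^{40\sqrt d}\|P_1\|_2\|P_2\|_2.\qquad∎$$

### C.3 The Proof of Lemma 4.7

Set $\theta=10^{-8}$, $r=1+\theta$, and $c_1=\theta^2/18$. Since $J\ge M/3$, the cost is at most $H=\lfloor\theta^2JD/6\rfloor$. By averaging, we may fix all random coins. Let $\mathcal T$ be the transcript.

For the analysis only, introduce

$$X_i=\tfrac{\sqrt3}2B_i+\tfrac12G_i\qquad(i\le2J),$$

with fresh independent $G_i\sim\gamma$. Let $S_1$ be $J^{-1/2}$ times the sum of the first $J$ of these matrices, and define $S_2$ likewise from the last $J$. Both have unconditional law $\gamma$.

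**Step 1: the conditional laws of the inputs.** In a protocol, the inputs that produce a given transcript form a product set $E_1\times\dots\times E_{2J}$. Given that transcript, the $X_i$ are independent, with densities $\rho_i\le\varphi/\gamma(E_i)$. There are at most $2^H$ transcripts. Thus $\prod_i\gamma(E_i)\ge4^{-H}$, except with probability $2^{-H}$.

In an oracle algorithm, each query reveals one affine functional of one $B_i$, chosen from earlier answers. By induction on the queries, the $B_i$ are independent given $\mathcal T$. Each is a standard Gaussian conditioned on an affine subspace of codimension $q_i$, with $\sum_iq_i\le H$. The conditional covariance of $X_i$ has $q_i$ eigenvalues equal to $1/4$, and the rest equal to one. Hence $\int\rho_i^r=2^{\theta q_i}\int\varphi^r$.

In both models, except with probability $2^{-H}$, each of the two halves $I$ satisfies

$$\prod_{i\in I}\frac{\int\rho_i^r}{\int\varphi^r}\le16^H\le e^{\theta^2DJ/2}.\tag{7}$$

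**Step 2: the conditional laws of the sums.** Let $\rho^{(l)}$ be the density of $S_l$ given $\mathcal T$. We have

$$\int\varphi^r=(2\pi)^{-\theta D/2}r^{-D/2}\le(2\pi e)^{-\theta D/2}e^{\theta^2D/4}.$$

When (7) holds, Lemma A.2 removes the factor $J$ from the exponent:

$$\mathbb E\big[\rho^{(l)}(S_l)^\theta\,\big|\,\mathcal T\big]=\int(\rho^{(l)})^r\le(2\pi e)^{-\theta D/2}e^{\theta^2D}.$$

By Markov's inequality, $\rho^{(l)}(S_l)\le(2\pi e)^{-D/2}e^{2\theta D}$, except with conditional probability $e^{-\theta^2D}$.

The chi-squared tail bound gives $\|S_l\|^2\le(1+2\theta)D$, except with probability $e^{-\theta^2D/2}$. On that event, $\varphi(S_l)\ge(2\pi e)^{-D/2}e^{-\theta D}$. Therefore the event

$$\mathcal G=\big\{\rho^{(l)}(S_l)\le e^{3\theta D}\varphi(S_l)\text{ for }l=1,2\big\}$$

satisfies

$$\Pr(\mathcal G^c)\le2^{-H}+4e^{-\theta^2D/2}\le6e^{-\theta^2D/9}.$$

**Step 3: the correlation.** Since $\Psi$ has Hermite degree $2d$, Mehler's formula gives

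$$\mathbb E[\hat a\,\Psi(B)]=(4/3)^d\,\mathbb E\Big[\hat a\,\Psi\Big(\frac{S_1+S_2}{\sqrt2}\Big)\Big].$$

Given $\mathcal T$, the output $\hat a$ is fixed, the sums $S_1,S_2$ are independent, and $\mathcal G$ is a product event. Lemma 4.6 with $\delta=3\theta$ bounds the contribution of $\mathcal G$. The Cauchy–Schwarz inequality bounds the contribution of $\mathcal G^c$ by $\Pr(\mathcal G^c)^{1/2}$. As $22(3\theta)^{1/3}<0.07$, we obtain

$$|\mathbb E[\hat a\,\Psi(B)]|\le(2/3)^de^{0.07d+40\sqrt d}+\sqrt6\,(4/3)^de^{-\theta^2d^2/18}.$$

Since $\log(3/2)>0.4$, this is at most $e^{-d/4}$ for all sufficiently large $d$. ∎

### C.4 The Proof of Lemma 4.8

Let $\Psi_0=e^{-\Delta/2}\det(X)^2$, so that $\Psi=\Psi_0/\|\Psi_0\|_2$. The variable $|\det Z|^2$ is a product of independent Gamma variables with shapes $1,\dots,d$. Hence

$$\|\Psi_0\|_2^2=\mathbb E|\det Z|^4=d!\,(d+1)!.$$

Write $\det(\partial)$ for the determinant of the matrix of partial derivatives. The determinant is multilinear, so $e^{-\Delta/2}$ fixes it. Integration by parts then gives

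$$\mathbb E[F(B)\Psi_0(B)]=\mathbb E[\det(\partial)^2F(B)]=\mathbb E[\det B\cdot\det(\partial)F(B)].\tag{8}$$

**A differential identity.** We derive an identity of Cayley type; compare [8]. Let $A=tI+X^\top X$. For an integer $a\ge d$,

$$(\det A)^{-a/2}=(2\pi)^{-ad/2}\int_{\mathbb R^{d\times a}}\exp\Big(-\frac t2\|Y\|^2-\frac12\|XY\|^2\Big)dY.$$

The integrand factors over the rows of $X$, and each term of $\det(\partial)$ differentiates each row once. So $\det(\partial)$ multiplies the integrand by $(-1)^d\det X\det(YY^\top)$.

Under the normalized integrand, the columns of $Y$ are independent with law $\mathcal N(0,A^{-1})$. Thus $\mathbb E\det(YY^\top)=a(a-1)\cdots(a-d+1)/\det A$, and

$$\det(\partial)(\det A)^{-a/2}=(-1)^da(a-1)\cdots(a-d+1)\,\det X\,(\det A)^{-a/2-1}.$$

After multiplication by $(\det A)^{a/2}$, both sides are polynomials in $a$. The identity therefore holds for all real $a$. Differentiating at $a=0$, and then in $t$, yields

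$$\det(\partial)\log\det A=2(d-1)!\,\frac{\det X}{\det A},\qquad\det(\partial)\operatorname{tr}A^{-1}=-2(d-1)!\,\frac{\det X}{\det A}\operatorname{tr}A^{-1}.$$

Now take $X=B$. By symmetry under column permutations, we may replace $x_1^*$ by $\frac td\operatorname{tr}A^{-1}$ in the correlation. Equation (8) gives

$$|\mathbb E[x_1^*\Psi(B)]|=\frac2{d\sqrt{d+1}}\,\mathbb E\Big[\frac{(\det B)^2}{\det A}\cdot\frac td\operatorname{tr}A^{-1}\Big].\tag{9}$$

**Estimating the expectation.** We apply $\mathbb E\,U\ge\exp(\mathbb E\log U)$ to (9), using three estimates.

First, $(\det B)^2$ is a product of independent variables $\chi_1^2,\dots,\chi_d^2$, and $\mathbb E\log\chi_j^2\ge\log j-2/j$. Hence

$$\mathbb E\log(\det B)^2\ge\log d!-2-2\log d.$$

Second, expanding in minors gives

$$\mathbb E\det A=\sum_{j=0}^dt^j\binom dj^2(d-j)!\le d!\sum_j\frac{(dt)^j}{(j!)^2}\le d!\,e^{2\sqrt{dt}}.$$

Thus $\mathbb E\log\det A\le\log d!+2d/k$.

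Third, $\frac td\operatorname{tr}A^{-1}\ge t/(t+\|B\|^2/d)$. By Jensen's inequality, the expected logarithm of the right side is at least $-\log(1+k^2)$.

Consequently, (9) is at least

$$\frac{2e^{-2}\,e^{-2d/k}}{d^3\sqrt{d+1}\,(1+k^2)}\ge2d^{-6}e^{-2d/k}$$

for $k\le d$ and $d\ge64$. ∎

### C.5 The Proof of Theorem 4.1

Let $\mathcal A$ be an $\epsilon$-accurate method of cost $H$. By truncation, it respects this budget on all inputs. Put $k=\min\{K/6,d\}$. By the choice of $C$, both $k$ and $d$ exceed any universal constant that we need.

Define

$$\ell=\min\{\log(1/\epsilon),\ 16\log k+d/k\},\qquad\sigma=e^{-\ell/8}.$$

Then $\ell\ge16\log k$ and $\sigma\le k^{-2}$, and $\mathcal A$ is $\sigma^8$-accurate.

**Step 1: the random instance is admissible.** Call (4) *regular* if

$$\|B\|_{\rm op}\le4\sqrt d,\qquad\Big(\frac1{2J}\sum_i\|B_i\|_{\rm op}^2\Big)^{1/2}\le4\sqrt d.$$

If $d\ge\log M$, we also require $\|B_i\|_{\rm op}\le4\sqrt d$ for all $i$. Each left side is a $1$-Lipschitz function of the Gaussian entries. The root mean square has expectation at most $\sqrt{4d+1}$. By concentration, the instance is regular with probability at least $1-3e^{-d}$.

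A regular instance has global smoothness at most $5k\mu\le L$. Its mean-squared smoothness is at most

$$\mu\big(1+4kM/\sqrt{2J}\big)\le6k\sqrt M\mu\le\bar L.$$

When $d\ge\log M$, the same bound holds for each $f_i$.

**Step 2: restarts with a residual test.** We maintain a public state $(w,R,h_1,\dots,h_M)$, intended to satisfy

$$\|w-z^*\|\le R,\qquad\|h_i-g_i(w)\|\le\sqrt M\mu R\quad\text{for all }i.\tag{10}$$

Initially, $w=0$, $R=1$, and $h_i=g_i(0)=(-\mu e_1,0)$. Each stage proceeds as follows.

1. Run $\mathcal A$ with fresh coins on the instance of the form (3) whose operators are $\tilde g_i(z)=(g_i(w+Rz)-h_i+\bar h)/R$. Let $\hat z$ be its output, and put $w'=w+R\,\Pi(\hat z)$.
2. Each party sends $g_i(w')-h_i$, with its coordinates rounded independently and without bias to adjacent multiples of $\zeta=\frac14\mu\sigma R\sqrt{M/(2d)}$. Add this message to $h_i$ to obtain $h_i'$.
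3. If $\|\bar h'\|\le\mu\sigma R/2$, *accept*, and replace the state by $(w',\sigma R,h_1',\dots,h_M')$. Otherwise keep the old state.

Suppose that the instance is regular and (10) holds. The instance given to $\mathcal A$ has the same smoothness constants, and its saddle point $(z^*-w)/R$ has norm at most one. Also,

$$\|\tilde g_i(0)\|\le\frac{\|g_i(w)-h_i\|+\|\bar h-g(w)\|+\|g(w)\|}R\le2\sqrt M\mu+5k\mu\le\bar L.$$

It is therefore admissible. By Markov's inequality, with probability at least $1-\sigma^4$,

$$\|w'-z^*\|\le\sigma^2R.\tag{11}$$

The rounding always gives $\|h_i'-g_i(w')\|\le\sqrt M\mu\sigma R/4$. The $2d$ coordinates $e_j$ of $\bar h'-g(w')$ are independent and centered. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $\zeta^2/(4M)$, so $\mathbb E\exp(Me_j^2/\zeta^2)\le\sqrt2$. Except with probability $2^de^{-2d}\le e^{-d}$, it follows that

$$\|\bar h'-g(w')\|\le\zeta\sqrt{2d/M}=\mu\sigma R/4.\tag{12}$$

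Assume (12). Acceptance implies $\|w'-z^*\|\le\|g(w')\|/\mu\le\sigma R$, so (10) is preserved. Conversely, (11) implies $\|g(w')\|\le5k\mu\sigma^2R\le\mu\sigma R/4$ for $k\ge20$, so the stage accepts.

**Step 3: the cost of a stage.** In the oracle model, each query to the transformed instance is answered by one query to $f_i$ once $g_i(w)$ is known. Step 2 of the stage takes $2dM$ further scalar queries.

In the protocol model, the root mean square of $\|g_i(w')-h_i\|$ is at most $7k\sqrt M\mu R$. The $2dM$ transmitted integers therefore have root mean square at most $28k/\sigma+1$. Encode an integer $j$ by a prefix code of length $\mathcal O(\log(2+|j|))$. By Jensen's inequality, the total length is $\mathcal O(Md\log(k/\sigma))=\mathcal O(Md\ell)$.

In both models, a stage costs at most $H+C_1Md\ell$ for a universal $C_1$. We abort if this budget would be exceeded, which cannot happen on a regular instance while (10) holds.

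**Step 4: comparison with (5).** Run $2T$ stages, where

$$T=\big\lceil4(4d/k+13\log d)/\ell\big\rceil.$$

Let $\hat a$ be the first coordinate of the final $w$, clipped to $[0,1]$. Since $\log d\le\log k+d/k$ and $\ell\ge16\log k$,

$$T\le5+\frac{68d}{k\ell}\le\frac{73d}{\min\{d,k\ell\}}.$$

On a regular instance, call a stage *bad* if (10) holds at its start and (11) fails. The probability of at least $T$ bad stages is at most $4^T\sigma^{4T}\le\sigma^{2T}$. If there are fewer, and (12) holds in every stage, then at least $T$ stages accept and $\|w-z^*\|^2\le\sigma^{2T}$. For sufficiently large $k$ and $d$, we conclude that

$$\begin{aligned}\mathbb E(\hat a-x_1^*)^2&\le2\sigma^{2T}+(2T+3)e^{-d}\\&\le2d^{-13}e^{-4d/k}+(146d+3)e^{-d}\\&<d^{-12}e^{-4d/k}.\end{aligned}$$

By (5), the total cost $2T(H+C_1Md\ell)$ must exceed $c_1Md^2$. Thus

$$H\ge\frac{c_1}{146}\,Md\min\{d,k\ell\}-C_1Md\ell.$$

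The definition of $\ell$ and the inequality $k\le d$ give $\ell/\min\{d,k\ell\}\le(1+16\log k)/k$. For sufficiently large $k$, the second term is therefore at most half of the first. Finally,

$$\min\{d,k\ell\}\ge\min\{d,k\log(1/\epsilon)\}\ge\tfrac16\min\{d,K\log(1/\epsilon)\}.$$

This proves the theorem with $c=c_1/1752$. ∎
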